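# Restless Bandits with Interacting Arms: A Sharp Convergence Rate without Attractor or Contraction Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider average-reward restless bandits in which each arm's transition kernel depends on the empirical state distribution of all $N$ arms. The interaction may be arbitrarily strong, so the mean-field dynamics can be chaotic or multistable and the system can take exponential time to mix. We propose a framework, `Follow-the-Virtual-Population`, that converts a policy for $n$ arms, in a version of the problem perturbed by $\theta$, into a policy for $N$ arms. If the kernel is positive and satisfies a rank condition, the loss is $O(\theta)$ whenever $N\ge n\ge C\theta^{-2}\log(1/\theta)$. The constants involve no mixing time. It follows that, for almost every instance, the optimal reward converges at rate $O(\sqrt{\log N/N})$, and one problem of fixed size yields an $O(\theta)$-optimal policy for all larger $N$. The same rate holds with a uniform constant on average over the perturbation, and that bound is tight, including the logarithm. For polynomial kernels with at least three actions, our assumptions hold almost everywhere.

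## 1 Introduction

A restless bandit (RB) consists of $N$ Markov decision processes (MDPs), called arms, that share a budget on their actions [Whi88]. In the classical model the budget is the only coupling. In many applications the arms also influence each other: infection risk depends on prevalence, and service quality depends on congestion. We model this by letting each arm's kernel depend on the empirical distribution of all states. The result is a finite-population mean-field MDP with hard budget constraints. We study its optimal long-run average reward $V_N^*$ for large $N$.

**Prior work and its stability assumptions.** For non-interacting arms, priority policies are asymptotically optimal if their mean-field dynamics have a global attractor [WW90, Ver16, GGY23]. Hong, Xie, Chen and Wang [HXCW23] removed this assumption by converting a single-armed policy into an $N$-armed one with loss $O(1/\sqrt N)$. Later work weakened their conditions and improved the rate [HXCW24a, HXCW24b, GA24, HZXCW26]. All of these results rest on a single-armed linear program, which is no longer a relaxation when arms interact.

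For interacting arms, convergence is understood over finite and discounted horizons [GG11, GGL12, MP22], with bounds that deteriorate as the horizon grows. Bäuerle [Bäu23] studies the average-reward mean-field problem and relates it to $N$ arms through discounting. Bayraktar and Kara [BK24] prove that $V_N^*$ converges to the mean-field value under a contraction-type bound on the Lipschitz constant of the dynamics.

Without such a bound, the mean-field problem can give the wrong answer. It may have several attractors that no control can leave. The real system moves between them through exponentially rare events, and these events determine $V_N^*$ (Section 3.3). This raises two questions:

1. Does $V_N^*$ converge at a polynomial rate when the interaction is strong?
2. Can a near-optimal policy for all large $N$ still be computed from one problem of fixed size?

| Paper | Arms | Result | Conditions |
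|---|---|---|---|
| [WW90, Ver16] | non-interacting | gap $o(1)$ | unichain, global attractor |
| [HXCW23] | non-interacting | gap $O(1/\sqrt N)$ | unichain, synchronization |
| [HXCW24a] | non-interacting | gap $O(1/\sqrt N)$ | aperiodic unichain |
| [BK24] | interacting | convergence to the mean-field value | contraction |
| This paper | interacting | rate and gap $O(\sqrt{\log N/N})$, almost everywhere | positivity, rank condition |

*Table 1: Average-reward results and their conditions.*

**Our contributions.** We answer both questions affirmatively for almost every instance. We assume a positive kernel and a rank condition called Full Influence (FI). Neither limits the strength of the interaction.

- **Conversion (Theorem 1).** On every such instance, a policy for a slightly handicapped $n$-armed problem converts into an $N$-armed policy with loss $O(\sqrt{\log n/n})$, uniformly in $N\ge n$.
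- **Rate and optimality gap (Theorem 2, Corollary 1).** For almost every instance, $V_N^*$ converges at rate $O(\sqrt{\log N/N})$. Solving one problem with $O(\theta^{-2}\log(1/\theta))$ arms gives an $O(\theta)$ optimality gap for all larger $N$.
- **Lower bound (Theorem 3).** On average over the handicap parameter, the order $\sqrt{\log N/N}$ is exact. Pointwise, it can be improved by at most the factor $\sqrt{\log N}$.

We know of no earlier convergence rate for this problem that allows multistable dynamics.

**Intuitions.** An event of probability $e^{-nI}$ with $n$ arms has probability about $e^{-NI}$ with $N$ arms. A small population therefore already contains the information about rare events that the mean-field problem discards. To carry its optimality certificate over to $N$ arms, we raise the gaps between the values of its bias function to the power $N/n$. This distorts exponents by about $\log n/n$. An extra amount $\theta$ of control changes exponents by about $\theta^2$ in our favor. The two effects balance at $\theta\asymp\sqrt{\log n/n}$.

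**Other related work.** The idea of converting a small system's policy through virtual states comes from [HXCW23]. The role of rare transitions in stationary behavior is classical for uncontrolled processes [FW12]. Our handicap is a trembling hand in the sense of Selten [Sel75]. Our choice of virtual state is a sup-convolution, as used for viscosity solutions [CIL92], and our steering step uses the inequality behind the EM algorithm [DLR77]. Deriving almost-everywhere statements from monotonicity in a parameter is a known device in control theory and the calculus of variations [CK00, Str88].

**Paper organization.** Section 2 sets up the problem and Section 3 describes the policy. Section 4 gives the upper bounds, Section 5 gives the lower bound, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Problem Setup

Each arm has a finite state space $\mathbb S$ with $d\ge2$ states and a finite action space $\mathbb A$ containing a passive action $0$. Let $\Delta$ be the probability simplex on $\mathbb S$, and let $\Delta_N$ be the set of its points with coordinates in $\mathbb Z/N$. A *profile* is a probability vector $y$ on $\mathbb S\times\mathbb A$; its *marginal* is its projection to $\mathbb S$. We write $|\cdot|$ for the $\ell^1$ norm and $\operatorname{sp}(u)=\max u-\min u$.

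At time $t$ the arms have empirical distribution $X(t)\in\Delta_N$. The controller assigns actions, which determines a profile $Y(t)$ with marginal $X(t)$ and entries in $\mathbb Z/N$. The profile must be *feasible*:

$$\sum_{s,a}\kappa_j(s,a)\,Y(t)(s,a)\le\alpha_j\quad\text{for each resource }j.\tag{1}$$

There are finitely many resources, possibly none, with $\kappa_j(s,a)\in[0,1]$ and $\kappa_j(s,0)=0$. The RB case is $\mathbb A=\{0,1\}$ with one resource and $\kappa(s,a)=a$.

The arms then move independently. An arm in state $s$ with action $a$ moves to $s'$ with probability $P_{X(t)}(s,a,s')$. The reward is $r(Y(t))\in[0,1]$; this covers averages of per-arm rewards as well as nonlinear rewards. We assume that $x\mapsto P_x$ and $r$ are $L$-Lipschitz, for an arbitrary $L$, and that every entry of every $P_x$ is at least $\omega>0$.

An *instance* is a tuple $M=(P,r,\kappa,\alpha)$. A policy $\pi$ may depend on the history, and its value is

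$$V_N^\pi(M)=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[r(Y(t))].\tag{2}$$

All transitions within $\Delta_N$ have positive probability. Hence $V_N^*(M)=\sup_\pi V_N^\pi(M)$ does not depend on the initial state and is attained by a stationary deterministic policy [Put05]. The *optimality gap* of $\pi$ is $V_N^*-V_N^\pi$.

## 3 `Follow-the-Virtual-Population`: A conversion framework

### 3.1 The $n$-armed problem

Let $\bar P_x(s,\cdot)$ be the average of $P_x(s,a,\cdot)$ over $a\in\mathbb A$. For real $\lambda$, define $M_\lambda$ by replacing the kernel and the budgets with

$$P^\lambda_x(s,a,\cdot)=e^{-\lambda}P_x(s,a,\cdot)+(1-e^{-\lambda})\bar P_x(s,\cdot),\qquad\alpha_j^\lambda=\alpha_j-2\lambda/\omega.\tag{3}$$

We keep $\omega$ fixed, so $(M_\lambda)_\theta=M_{\lambda+\theta}$. For $\theta>0$, the instance $M_\theta$ is a handicapped version of $M$. Its budgets are smaller, and a chosen action $a$ is executed as $a'$ with probability

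$$w(a'|a)=e^{-\theta}\mathbf 1\{a'=a\}+(1-e^{-\theta})/|\mathbb A|.$$

Our input is a stationary deterministic policy $\bar\pi$ for $M_\theta$ with $n$ arms. It maps each $x\in\Delta_n$ to a feasible profile $\bar\pi(x)$. Let $Q$ be its transition matrix on $\Delta_n$ and let $g=V_n^{\bar\pi}(M_\theta)$. Its bias function $h$ solves

$$\sum_{z\in\Delta_n}Q(x,z)\big(h(z)-h(x)\big)=g-r(\bar\pi(x)).\tag{4}$$

For a profile $y$ and a transition array $K(s,a,s')$, define

$$\Lambda(p)=\sum_{s,a}y(s,a)\log\sum_{s'}K(s,a,s')e^{p(s')},\qquad\mu=\nabla\Lambda(0),\qquad I(z)=\sup_{p\in\mathbb R^{\mathbb S}}\{p\cdot z-\Lambda(p)\}.\tag{5}$$

Here $\mu$ is the mean of the next empirical distribution and $I$ is its rate function. Let $K^p$ be the *tilted* array, whose rows are the probability vectors proportional to $K(s,a,\cdot)e^{p(\cdot)}$. Then $\nabla\Lambda(p)=\sum_{s,a}y(s,a)K^p(s,a,\cdot)$.

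### 3.2 Constructing the $N$-armed policy

The policy $\texttt{FTVP}(\bar\pi)$ uses constants $\rho$, $B$, $\ell_{\max}$ and a radius $\eta$ proportional to $\theta$, all fixed in Appendix A.1. Put $\eta_0=\eta$ and $\eta_\ell=\eta B^{\ell-\ell_{\max}-1}$ for $1\le\ell\le\ell_{\max}+1$. The policy has three components.

**Virtual state.** The real state $x$ is matched to the nearby point $\hat x\in\Delta_n$ with the largest bias. Below, $\Lambda,\mu,I$ refer to the profile $y=\bar\pi(\hat x)$ and the array $P^\theta_{\hat x}$.

**Advice.** Given a tolerance $\tau$, let

$$G_{\rm near}=\max_{|z-\mu|\le\tau}\big(h(z)-h(\hat x)\big),\qquad G_{\rm far}=\sum_{|z-\mu|>\tau}Q(\hat x,z)\big(h(z)-h(\hat x)\big)^+,\tag{6}$$

where $z$ ranges over $\Delta_n$.

- If $G_{\rm far}\le\theta\max(1,G_{\rm near})$, the step is a *cruise*, and $\sigma$ is a maximizer in $G_{\rm near}$.
- Otherwise the step is a *gamble*, and $\sigma$ indexes a largest term of $G_{\rm far}$.

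For $z\in\Delta$, let $z^\circ$ be the point reached by moving from $z$ straight toward $\mu$ by the distance $\min(\tau,|z-\mu|)$. The *target* is $v=\sigma^\circ$. It has positive coordinates, and it equals $\mu$ in a cruise.

**Steering.** Solve $\nabla\Lambda(p^*)=v$. Define probability vectors $w_p(\cdot|s,a)$ and a profile $y^*$ by

$$w_p(a'|s,a)\propto w(a'|a)\sum_{s'}P_{\hat x}(s,a',s')e^{p(s')},\qquad y^*(s,a')=\sum_ay(s,a)\,w_{p^*}(a'|s,a).\tag{7}$$

Informally, $y^*$ is the most likely profile of executed actions given that the virtual population lands at $v$. Let $y'$ be a profile with marginal $x$ that is closest to $y^*$. If $\min_s\hat x(s)\ge\omega/4$ and $|v-\mu|\le\rho$, take instead a closest one among those that also satisfy

$$\sum_{s,a}y'(s,a)\,(P_x)^{p^*}(s,a,\cdot)=v.\tag{8}$$

Lemma 2 shows that $y'$ exists and is feasible for $M$.

> **Algorithm 1: `Follow-the-Virtual-Population` (`FTVP`)**
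>
> **Input:** $M$, $\theta$, and an $n$-armed policy $\bar\pi$ for $M_\theta$ with bias $h$. Set $\ell(-1)=0$.
>
> For $t=0,1,2,\dots$:
> 1. Set $\ell(t)=0$ if all coordinates of $X(t)$ are at least $\omega/2$. Otherwise set $\ell(t)=\min(\ell(t-1)+1,\ell_{\max})$.
> 2. Let $\hat X(t)$ maximize $h$ over the points of $\Delta_n$ within distance $\eta_{\ell(t)}$ of $X(t)$.
> 3. Compute the target $v$ at $\hat X(t)$ with tolerance $\tau=\eta_{\ell(t)+1}/2$.
> 4. Compute the steering profile $y'$.
> 5. For each $s$ and $a\ne0$, apply action $a$ to $\lfloor Ny'(s,a)\rfloor$ arms in state $s$. Leave the other arms passive.

The counter $\ell$ handles the rare times when some state is nearly empty, so that precise steering is impossible.

### 3.3 Discussion on the role of the virtual population

The usual substitute for a large system is the *mean-field problem*, in which $X(t+1)$ is replaced by its conditional mean. It cannot play the role of the virtual population.

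**An example.** Let $\mathbb S=\mathbb A=\{0,1\}$. Write $x$ for the fraction of arms in state $1$ and $u\le0.9$ for the fraction activated. Let $\nu(x)$ equal $0$ for $x\le0.49$, equal $1$ for $x\ge0.51$, and be linear in between. Set

$$P_x(s,a,1)=0.25+0.6\,\nu(x)-0.2a,\qquad r=\nu(x)\,u.$$

Activation harvests a resource that collapses below a threshold. Appendix C.1 proves three facts.

- The mean-field value is $0$ or $0.9$, depending on the initial state.
- Every limit point of $V_N^*$ lies in $[1/4,3/4]$.
- The mean-field optimal rule, which harvests fully when $x\ge0.51$ and rests otherwise, earns a reward tending to $0$.

A good policy must keep collapse rarer than recovery. The mean-field problem sees neither event, while the $n$-armed problem sees both.

## 4 Theoretical results on convergence rate and optimality gap

### 4.1 Full Influence

**Assumption 1 (Full Influence, FI).** For every $x\in\Delta$, the vectors $P_x(s,a,\cdot)-P_x(s,a',\cdot)$, over all $s,a,a'$, span the zero-sum subspace of $\mathbb R^{\mathbb S}$.

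By compactness, FI is equivalent to the existence of $\chi>0$ such that

$$\max_{s,a,a'}\big(P_x(s,a,\cdot)-P_x(s,a',\cdot)\big)\cdot u\ge\chi\operatorname{sp}(u)\quad\text{for all }x\in\Delta,\ u\in\mathbb R^{\mathbb S}.\tag{9}$$

For two actions, FI says that the difference of the two transition matrices has rank $d-1$, the largest possible. For two states, it says only that at every $x$ the action has some effect. FI is a one-step condition. The effect of the actions may be tiny compared with the interaction, and the controller need not be able to move between attractors. The example above satisfies FI.

### 4.2 Bounds on conversion loss and optimality gap

Unless stated otherwise, constants depend only on $(d,|\mathbb A|,\omega,L,\chi)$.

**Theorem 1 (Conversion loss).** *There are constants $\theta_0,C_0>0$ with the following property. Let $M$ satisfy FI, let $0<\theta\le\theta_0$, and suppose that*

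$$\min(n,N)\ge C_0\,\theta^{-2}\log(1/\theta),\qquad n\le N^2.\tag{10}$$

*For any stationary deterministic $n$-armed policy $\bar\pi$ for $M_\theta$, the policy $\texttt{FTVP}(\bar\pi)$ is feasible for $M$. From every initial state,*

$$V_n^{\bar\pi}(M_\theta)-V_N^{\texttt{FTVP}(\bar\pi)}(M)\le C_0\,\theta.\tag{11}$$

Call a compact interval $U$ of length at most $1$ *admissible* if the instances $M_\lambda$, $\lambda\in U$, have positive budgets and satisfy our assumptions with common $\omega,L,\chi$. If $M$ satisfies FI, has positive budgets and has all kernel entries above $\omega$, then a small interval around $0$ is admissible. Write $V_\infty(M)=\limsup_NV_N^*(M)$.

**Theorem 2 (Rate and optimality gap).** *Let $U$ be admissible.*

*(a) For all but countably many $\lambda\in U$, $V_N^*(M_\lambda)$ converges. For almost every $\lambda\in U$, there is $C_\lambda<\infty$ such that*

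$$|V_N^*(M_\lambda)-V_\infty(M_\lambda)|\le C_\lambda\sqrt{\log N/N}\quad\text{for all }N\ge2.$$

*(b) For all $N\ge2$,*

$$\int_U|V_N^*(M_\lambda)-V_\infty(M_\lambda)|\,d\lambda\le C\sqrt{\log N/N}.\tag{12}$$

*(c) For small $\theta$ there is $n(\theta)=O(\theta^{-2}\log(1/\theta))$ with the following property. Let $[\lambda-4\theta,\lambda+4\theta]\subset U$, and let $\bar\pi^*$ be optimal for $M_{\lambda+\theta}$ with $n(\theta)$ arms. Then*

$$\sup_{N\ge n(\theta)}\Big(V_N^*(M_\lambda)-V_N^{\texttt{FTVP}(\bar\pi^*)}(M_\lambda)\Big)\le e_\theta(\lambda),$$

*where $\int e_\theta(\lambda)\,d\lambda\le C\theta$, and $e_\theta(\lambda)=O(\theta)$ as $\theta\to0$ for almost every $\lambda$.*

Taking $\theta\asymp\sqrt{\log N/N}$ in (c) gives the gap in Table 1. For a fixed accuracy $\theta$, the policy $\bar\pi^*$ comes from an MDP with at most $(n(\theta)+1)^{d|\mathbb A|}$ state-action pairs. This size is independent of $N$, and it is polynomial in $1/\theta$ for fixed $d$ and $|\mathbb A|$.

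The parameter $\lambda$ can be removed from the conclusion.

**Corollary 1.** *Fix $\mathbb S$, $\mathbb A$, $r$, $\kappa$ and a degree $m$. Consider the pairs $(P,\alpha)$ with positive budgets whose kernel entries are polynomials in $x$ of degree at most $m$. For Lebesgue-almost every such pair satisfying FI,*

$$|V_N^*-V_\infty|=O\big(\sqrt{\log N/N}\big),$$

*and the policy of Theorem 2(c) has optimality gap $O(\theta)$ uniformly in $N\ge n(\theta)$. The implied constants depend on the instance. If $|\mathbb A|\ge3$ or $d=2$, then almost every pair satisfies FI.*

**Proof sketch.** For Theorem 1 we turn $h$ into a Lyapunov function $H$ for $N$ arms. We sort the values of $h$, keep the small gaps between consecutive values, and raise the large gaps to roughly the power $N/n$. The small gaps account for rewards, and the large gaps account for rare events.

Choosing the best virtual state within distance $\eta$ shortens every rare gain and lengthens every rare loss. This improves each exponent by order $\eta^2$. In most steps, steering removes the mismatch between real and virtual states without making any loss more likely relative to the intended gain.

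The main obstacle is that FI does not allow such steering during a long gamble, and the errors could accumulate over many levels of $h$. We show that all long gambles cross one of a *bounded* number of levels. Inflating the exponents slightly above each of these levels absorbs the errors.

For Theorem 2, we apply Theorem 1 in both directions between population sizes. This traps $V_N^*(M_\lambda)-C_0\lambda$ between two shifts of one monotone function.

## 5 A matching lower bound

**Theorem 3.** *There are an RB instance $M$ with two states and an admissible interval $U=[-\lambda_0,0]$ such that, for some $c>0$ and all large $N$,*

$$\int_U|V_N^*(M_\lambda)-V_\infty(M_\lambda)|\,d\lambda\ge c\sqrt{\log N/N}.$$

*Moreover, $V_\infty(M_\lambda)-V_N^*(M_\lambda)\ge c/\sqrt N$ for every $\lambda\in[-\lambda_0,0)$.*

In this instance the rewarding state can be held with a margin of order $|\lambda|$. After an escape, the return takes a time polynomial in $N$ when $|\lambda|\lesssim\sqrt{\log N/N}$. Escapes must therefore be polynomially rare, which requires $N\lambda^2\gtrsim\log N$. The proof is in Appendix C.2.

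## 6 Conclusion

For interacting arms, a moderately sized population can replace the single-armed relaxation. Its policies convert to all larger populations, which gives a nearly square-root rate on almost every instance even when mixing is exponentially slow.

Our results have several limits. They require positive kernels, inequality budgets and discrete time. FI is a real restriction when there are two actions and at least three states. We make no convergence claim on the exceptional instances, and we do not know whether the logarithm is needed in the pointwise bound. The size of the $n$-armed problem is exponential in $d$.

## Appendix A. Proof of Theorem 1

### A.1 Overview and choice of constants

We first establish one-step estimates (A.2 and A.3) and properties of the advice (A.4). We then build the Lyapunov function (A.5) and bound its drift (A.6).

The constants are chosen in this order.

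1. Take $\rho$ and $c_0$ from Lemma 2. Put $\gamma=\rho^2/2$ and $\ell_{\max}=\lceil(1+\log(1/\omega))/(2\gamma)\rceil$. Take $k_{\max}$ from Lemma 4.
2. Take $A$ and $B\ge2$ large.
3. Take the ratio $\eta/\theta\le c_0$ small.
4. Take $\theta_0$ small and $C_0$ large.

Put $\varepsilon=\log n/n+\log N/N$. The constants written $c$, $C$ or $O(\cdot)$ do not depend on choices 2–4. Since $n\le N^2$, a fixed power of $n$ is both $e^{O(n\varepsilon)}$ and $e^{O(N\varepsilon)}$.

Every tolerance satisfies $\tau\ge\eta B^{-\ell_{\max}}/2$, which is a fixed multiple of $\theta$. By (10), taking $C_0$ large makes $\varepsilon/\tau^2$ as small as we wish. In particular, we may assume that

$$\frac d{\min(n,N)}\le\tau\le\theta,\qquad e^{-\min(n,N)\tau^2/16}\le\theta.$$

Every point of $\Delta$ is within $d/n$ of $\Delta_n$ and within $d/N$ of $\Delta_N$. We abbreviate $\langle p\rangle=\min(1,\operatorname{sp}(p))$.

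### A.2 One-step large deviations

The following estimates are standard consequences of convexity and the method of types [DZ98].

**Lemma 1.** *Let $\Lambda,\mu,I$ be defined by (5), where $K$ has entries at least $\omega$.*

*(a) For $z\in\Delta$, $\frac12|z-\mu|^2\le I(z)\le C|z-\mu|^2$. If $|z-z'|=\delta$, then $|I(z)-I(z')|\le C\delta\log(4/\delta)$.*

*(b) If $N$ arms have profile $y$ and move according to $K$, then their next empirical distribution equals $z\in\Delta_N$ with probability $\exp(-NI(z)+O(\log N))$.*

*(c) If $z$ has positive coordinates, the supremum in (5) is attained at some $p_z$ with $\nabla\Lambda(p_z)=z$. These maximizers satisfy $|z-z'|\le C\langle p_z-p_{z'}\rangle$. If $|z-\mu|\le\omega/2$, then $\operatorname{sp}(p_z)\le C|z-\mu|$. In particular, $\langle p_z\rangle\le C|z-\mu|$ always holds.*

*(d) Changing $(y,K)$ by at most $\xi$ changes each of $\Lambda$, $\nabla\Lambda$, $\nabla^2\Lambda$ and $I$ by at most $C\xi$, uniformly.*

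*Proof.* By convex duality,

$$I(z)=\min\Big\{\sum_{s,a}y(s,a)\,\mathrm{KL}\big(K'(s,a,\cdot)\,\|\,K(s,a,\cdot)\big):\ \sum_{s,a}y(s,a)K'(s,a,\cdot)=z\Big\}.$$

(a) The lower bound follows from joint convexity of KL and Pinsker's inequality. If $|z-\mu|\le\omega$, the choice $K'=K+z-\mu$ gives $I(z)\le|z-\mu|^2/\omega$. Otherwise the choice $K'=z$ gives $I(z)\le\log(1/\omega)$.

As a function of the table $y(s,a)K'(s,a,s')$, the objective has modulus of continuity $C\delta\log(4/\delta)$. A table with column sums $z$ can be turned into one with column sums $z'$ by moving mass $\delta/2$ within its rows. This gives the continuity bound.

(b) There are polynomially many tables with entries in $\mathbb Z/N$. Each has probability $\exp(-N\cdot\text{objective}+O(\log N))$. By integrality of network flows, an optimal table can be rounded to such a table with the same marginals, with each entry changing by at most $1/N$.

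(c) We have $p\cdot z-\Lambda(p)\le\log(1/\omega)-\operatorname{sp}(p)\min z$, and the left side is invariant under adding constants to $p$. So the supremum is attained. The first inequality holds because $\nabla^2\Lambda$ is bounded and $|z-z'|\le2$.

Take $p_\mu=0$. If $0<\delta=|z-\mu|\le\omega/2$, let $z'$ be obtained from $z$ by moving mass $\delta$ from a minimizer of $p_z$ to a maximizer. Since $p_z$ is a subgradient of $I$ at $z$, we get $\delta\operatorname{sp}(p_z)\le I(z')\le9C\delta^2$.

(d) Normalize $\max p=0$. The sums $\sum_{s'}K(s,a,s')e^{p(s')}$ then lie in $[\omega,1]$, so $\Lambda$ and its first two derivatives are Lipschitz in $(y,K)$, uniformly in $p$. The bound on $I$ follows from the bound on $\Lambda$. ∎

### A.3 The steering step

Consider the steering step with a profile $y$ that has marginal $\hat x$ and is feasible for $M_\theta$. Let $I'$ be the rate function of $(y',P_x)$, and put $D=I'-I$. An inequality $D(z)\ge D(v)$ says that, relative to the target, the outcome $z$ is no more likely in the real system than in the virtual one, on the exponential scale.

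**Lemma 2.** *There are constants $\rho\in(0,\omega/4]$ and $c_0>0$ such that the following holds whenever $\theta\le1$, $|x-\hat x|\le\xi\le c_0\theta$, and $v$ has positive coordinates. The profile $y'$ exists, is feasible for $M$, and satisfies $|y'-y|\le C\theta$ and $\sup|D|\le C\theta$. For all $z\in\Delta$,*

$$D(v)\le C\xi\big(|v-\mu|+\xi\big),\qquad D(z)-D(v)\ge-C\xi\big(|z-\mu|+|v-\mu|+\xi\big).\tag{13}$$

*If $\min\hat x\ge\omega/4$ and $|v-\mu|\le\rho$, then moreover*

$$D(v)\le0,\qquad D(z)-D(v)\ge c\,\theta\,|z-v|^2.\tag{14}$$

*Proof.* By continuity, it suffices to treat $z$ with positive coordinates. Let $\Lambda^*,\mu^*,I^*$ belong to $(y^*,P_{\hat x})$, and let $\Lambda',\mu'$ belong to $(y',P_x)$. Put $E=\Lambda-\Lambda^*$ and $F=\Lambda^*-\Lambda'$. Both functions vanish at $0$ and are invariant under adding constants to $p$.

*Step 1: existence and feasibility.* From (7), $\omega w\le w_p\le w/\omega$. Hence $y^*$ arises from $y$ by changing the action of a mass at most $\theta/\omega$, and $y^*(s,a)\ge c\theta\hat x(s)$ for all $s,a$. When (8) is not imposed, $|y'-y^*|\le\xi$.

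Suppose (8) is imposed. Then $\operatorname{sp}(p^*)\le C\rho$ by Lemma 1(c). For small $\rho$, both $(P_x)^{p^*}$ and $(P_{\hat x})^{p^*}$ therefore satisfy (9) with $\chi/2$ in place of $\chi$. Comparing support functions, the convex hull of the differences $(P_x)^{p^*}(s,a,\cdot)-(P_x)^{p^*}(s,a',\cdot)$ contains the zero-sum $\ell^1$ ball of radius $\chi$.

Step 2 shows that $\nabla\Lambda^*(p^*)=v$. So a profile with marginal $x$ within $\xi$ of $y^*$ violates (8) by a zero-sum vector of size at most $C\xi$. Moving a mass at most $C\xi$ between actions removes this error. All entries stay nonnegative for small $c_0$, since $y^*\ge c\theta$.

In both cases $|y'-y^*|\le C\xi$. Each cost thus exceeds that of $y$ by at most $\theta/\omega+C\xi\le2\theta/\omega$, which proves feasibility. Lemma 1(d) gives $\sup|D|\le C\theta$, and it bounds $F$, $\nabla F$ and $\nabla^2F$ by $C\xi$.

*Step 2: $E$ is minimized at $p^*$.* Let $\psi_{s,a'}(p)=\log\sum_{s'}P_{\hat x}(s,a',s')e^{p(s')}$ and $\zeta_s(a')=\psi_{s,a'}(p)-\psi_{s,a'}(p^*)$. Write $\mathbb E_{s,a}$ for expectation over $a'\sim w_{p^*}(\cdot|s,a)$. Substituting (7) into (5) gives

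$$E(p)-E(p^*)=\sum_{s,a}y(s,a)\Big(\log\mathbb E_{s,a}\big[e^{\zeta_s}\big]-\mathbb E_{s,a}[\zeta_s]\Big)\ge0,\tag{15}$$

where the inequality is Jensen's. Thus $E(p^*)\le0$ and $\nabla\Lambda^*(p^*)=\nabla\Lambda(p^*)=v$. Consequently $I^*(v)=I(v)+E(p^*)$.

*Step 3: proof of (13).* We have $|F(p)|\le C\xi\langle p\rangle$. Testing the supremum for $I'(z)$ at $p_z$ gives

$$D(z)\ge E(p_z)+F(p_z)\ge E(p^*)-C\xi|z-\mu|.$$

Let $p'$ attain $I'(v)$. Then $I'(v)\le I^*(v)+F(p')$, so $D(v)\le E(p^*)+C\xi|v-\mu'|$. Finally,

$$|v-\mu'|\le|v-\mu^*|+C\xi\le\sqrt{2I^*(v)}+C\xi\le\sqrt{2I(v)}+C\xi\le C(|v-\mu|+\xi).$$

These bounds prove (13).

*Step 4: proof of (14).* We have $\operatorname{sp}(\zeta_s)\le2\log(1/\omega)$ and $w_{p^*}\ge c\theta$. Each bracket in (15) is therefore at least $c\operatorname{Var}_{s,a}(\zeta_s)\ge c\theta\operatorname{sp}(\zeta_s)^2$.

Shift $p$ so that $u=e^{p-p^*}$ has maximum $1$. Then $\operatorname{sp}(u)\ge\langle p-p^*\rangle/2$, and $\zeta_s(a')$ is the logarithm of $(P_{\hat x})^{p^*}(s,a',\cdot)\cdot u\in(0,1]$. The logarithm expands distances on $(0,1]$. By the tilted form of (9), some $s$ has $\operatorname{sp}(\zeta_s)\ge\chi\langle p-p^*\rangle/4$. Since $\hat x(s)\ge\omega/4$, we obtain

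$$E(p)-E(p^*)\ge c\theta\langle p-p^*\rangle^2.$$

Equation (8) says that $\nabla F(p^*)=0$, so $|F(p)-F(p^*)|\le C\xi\langle p-p^*\rangle^2$. For small $c_0$, the function $E+F$ therefore also grows by at least $c\theta\langle p-p^*\rangle^2$ away from $p^*$.

Since $\nabla\Lambda'(p^*)=v$, we have $D(v)=(E+F)(p^*)\le(E+F)(0)=0$. Also $D(z)\ge(E+F)(p_z)$, and Lemma 1(c) gives (14). ∎

### A.4 Properties of the advice

Fix a virtual state $x\in\Delta_n$ and one of the tolerances $\tau$. Put

$$G=\max(1,G_{\rm near},G_{\rm far}),\qquad\beta=\tfrac1n\log G\ge0.$$

**Lemma 3.** *For all $z\in\Delta_n$,*

$$|h(z)-h(x)|\le\exp\big(n(\beta+I(z)+O(\varepsilon))\big).\tag{16}$$

*In a gamble,*

$$h(\sigma)-h(x)\ge\exp\big(n(\beta+I(\sigma)-O(\varepsilon))\big).\tag{17}$$

*In a cruise, $e^{n\beta}=\max(1,h(\sigma)-h(x))$ and*

$$h(\sigma)-h(x)\ge g-r(\bar\pi(x))-3\theta\ge-2.\tag{18}$$

*Proof.* The positive terms in (4) sum to at most $2G$, and the right side of (4) is at least $-1$. So every term has absolute value at most $3G$, and Lemma 1(b) gives (16).

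In a gamble, $G_{\rm far}\ge\theta G\ge G/n$. The sum has polynomially many terms, which gives (17).

In a cruise, $G=\max(1,G_{\rm near})$, and (18) is immediate if $G_{\rm near}>1$. Otherwise, let $q$ be the probability under $Q(x,\cdot)$ that $|z-\mu|\le\tau$. Lemma 1 gives $q\ge1-\theta$, and (4) gives $qG_{\rm near}\ge g-r(\bar\pi(x))-\theta$. For $\theta\le1/3$ this implies $G_{\rm near}\ge-2$. Hence $G_{\rm near}\ge qG_{\rm near}-2\theta$, and (18) follows. ∎

Call $x$ a *long gamble* if its target for $\ell=0$ satisfies $|v-\mu|>\rho$. Such a step is a gamble with $I(\sigma)\ge\gamma$. The next lemma prevents the errors in (13) from accumulating.

**Lemma 4.** *There is a set $\mathcal T$ of values of $h$, of size at most a constant $k_{\max}$, such that every long gamble $x$ has some $T\in\mathcal T$ with*

$$h(x)\le T\le\tfrac12\big(h(x)+h(\sigma)\big).$$

*Proof.* By Lemma 1(d), the profiles can be partitioned into a constant number $k_{\max}$ of cells such that the rate functions within a cell differ by at most $\gamma/8$, uniformly. Here we use that a profile determines its marginal, and hence its kernel.

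Let $x_1,x_2$ be long gambles whose profiles $\bar\pi(x_i)$ lie in the same cell. Index their data by $i=1,2$. Applying (16) at both states to the point of $\Delta_n$ nearest to $\mu_1$ gives

$$|h(x_1)-h(x_2)|\le\exp\big(n(\max(\beta_1,\beta_2)+\gamma/8+O(\varepsilon))\big).$$

Suppose $\beta_2>\beta_1$. By (17) and $I_2(\sigma_2)\ge\gamma$, this difference is at most half of $h(\sigma_2)-h(x_2)$. Hence

$$h(\sigma_2)-h(x_1)\ge\exp\big(n(\beta_2+I_2(\sigma_2)-O(\varepsilon))\big).$$

Comparing with (16) at $x_1$ gives $\beta_2\le\beta_1+\gamma/8+O(\varepsilon)$.

In all cases, therefore,

$$|h(x_1)-h(x_2)|\le\exp\big(n(\beta_1+\gamma/4+O(\varepsilon))\big)\le\tfrac12\big(h(\sigma_1)-h(x_1)\big).$$

For each cell that contains the profile of a long gamble, put into $\mathcal T$ the largest value of $h$ among its long gambles. ∎

### A.5 The Lyapunov function

For $b\ge0$ and $0\le k\le k_{\max}$, define

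$$\varphi(b)=\min(1,b/\gamma),\qquad f_k(b)=b+A\eta k\,\varphi(b).$$

The function $f_k(b)$ is nondecreasing in $k$. For small $\theta_0$, its slope in $b$ lies in $[1,2]$.

Let $h_0<h_1<\cdots$ be the distinct values of $h$. Put $\delta_i=h_{i+1}-h_i$ and $k_i=\#\{T\in\mathcal T:T\le h_i\}$. Define

$$\delta_i'=\begin{cases}\delta_i,&\delta_i\le2,\\2\exp\big(Nf_{k_i}(\tfrac1n\log\delta_i)\big),&\delta_i>2,\end{cases}\qquad H(x)=\sum_{i:\,h_i<h(x)}\delta_i'.$$

Thus $H$ is an increasing function of $h$. Let $k(x)=\#\{T\in\mathcal T:T<h(x)\}$.

**Lemma 5.** *Let $x,z\in\Delta_n$ and $b\ge0$.*

*(a) If $h(z)-h(x)\ge-2$, then $H(z)-H(x)\ge\min(2,h(z)-h(x))$.*

*(b) If $h(x)-h(z)\le e^{n(b+O(\varepsilon))}$, then $H(x)-H(z)\le e^{N(f_{k(x)}(b)+O(\varepsilon))}$.*

*(c) Let $T\ge h(x)$ be a value of $h$, and suppose at least $k$ elements of $\mathcal T$ are at most $T$. If $\max(1,h(z)-T)\ge e^{n(b-O(\varepsilon))}$, then*

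$$1+\big(H(z)-H(x)\big)^+\ge e^{N(f_k(b)-O(\varepsilon))}.$$

*(d) $\operatorname{sp}(H)\le e^{2\gamma\ell_{\max}N}$.*

*Proof.* (a) Either all gaps between $h(x)$ and $h(z)$ are unchanged, or $h(z)>h(x)$ and one of the new gaps is at least $2$.

(b) There are at most $(n+1)^d$ gaps, and those below $h(x)$ have $k_i\le k(x)$.

(c) If $b=O(\varepsilon)$, the bound is trivial. Otherwise the largest gap between $T$ and $h(z)$ exceeds $2$, is at least $e^{n(b-O(\varepsilon))}$, and has $k_i\ge k$.

(d) From any state, all $n$ arms move to one fixed state with probability at least $\omega^n$. So (4) gives $\operatorname{sp}(h)\le1+(1-\omega^n)\operatorname{sp}(h)$, that is, $\operatorname{sp}(h)\le\omega^{-n}$. Now apply (b) and the definition of $\ell_{\max}$. ∎

### A.6 The drift bound and the proof of Theorem 1

Condition on the history up to time $t$. Write $x=\hat X(t)$, $\ell=\ell(t)$, $Z=X(t+1)$ and $\Delta H=H(\hat X(t+1))-H(x)$.

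**Lemma 6.** *If $\ell=0$, then $\mathbb E[\Delta H]\ge g-r(\bar\pi(x))-8\theta$. If $\ell\ge1$, then $\mathbb E[\Delta H]\ge-e^{2\gamma\ell N}$.*

*Proof.* Lemma 5(d) settles the case $\ell=\ell_{\max}$, so assume $\ell<\ell_{\max}$. The radius used at time $t+1$ is then at least $\eta_{\ell+1}=2\tau$. We apply Lemma 2 with $\xi=\eta_\ell$. Rounding changes the profile by $O(1/N)$, so Lemma 1(b) and (d) give

$$\mathbb P(Z=z)=\exp\big(-N(I'(z)+O(\varepsilon))\big).$$

*Step 1: losses.* Put $k=k(x)$. If $Z=z$, the point of $\Delta_n$ nearest to $z^\circ$ is within $2\tau$ of $z$, so it is a candidate for $\hat X(t+1)$. By (16), Lemma 1(a) and Lemma 5(b),

$$\mathbb E\big[(\Delta H)^-\mathbf 1\{Z=z\}\big]\le e^{N(\mathcal L(z)+O(\varepsilon))},\qquad\mathcal L(z):=f_k\big(\beta+I(z^\circ)\big)-I'(z).\tag{19}$$

Suppose $\ell\ge1$ and $\beta<\gamma$. Then $\mathcal L(z)\le\gamma+A\eta k_{\max}+C\theta\le3\gamma/2$, and summing (19) over $z$ proves the lemma.

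From now on, assume that $\ell=0$ or $\beta\ge\gamma$. We prove the first bound of the lemma, which implies the second.

*Step 2: the intended gain dominates every rare loss.* In a gamble, put $b=\beta+I(\sigma)$ and $\delta=|\sigma-\mu|$. In a cruise, put $b=\beta$ and $\delta=0$. In both cases $|v-\mu|\le\delta$. Let $k'=k+1$ if $\ell=0$ and $x$ is a long gamble, and let $k'=k$ otherwise. Define

$$\mathcal G=f_{k'}(b)-I'(v),\qquad m_z=|z-\mu|+\delta.$$

We claim that

$$\mathcal G-\mathcal L(z)\ge\tau^2/8\quad\text{whenever }m_z\ge\tau.\tag{20}$$

Write $\mathcal G-\mathcal L(z)=S_1+S_2+S_3$, where

$$\begin{aligned}S_1&=\big[b-\beta-I(v)\big]+\big[I(z)-I(z^\circ)\big],\\S_2&=D(z)-D(v),\\S_3&=A\eta\big[k'\varphi(b)-k\varphi(\beta+I(z^\circ))\big].\end{aligned}$$

Convexity, $I(\mu)=0$ and Lemma 1(a) give $I(z)-I(z^\circ)\ge\frac12|z-\mu|\min(\tau,|z-\mu|)$. In the same way, the first bracket of $S_1$ is at least $\tau\delta/2$. If $m_z\ge\tau$, then either $|z-\mu|\ge\tau$ or $\delta>\tau>|z-\mu|$. Either way, $S_1\ge\tau m_z/4$.

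It therefore suffices to show that $S_2+S_3\ge-\tau m_z/8$. There are three cases.

*Case 1: $\ell=0$ and $|v-\mu|\le\rho$.* Here $\min x\ge\omega/2-\eta\ge\omega/4$, so (14) gives $S_2\ge c\theta|z-v|^2$. We also have

$$I(z)-I(v)\le C|z-\mu|\,|z-v|.$$

For $|z-\mu|\le\omega/2$, this follows from $I(z)-I(v)\le p_z\cdot(z-v)$ and Lemma 1(c). For other $z$, it follows from $|z-v|\ge\omega/4$ and Lemma 1(a).

Since $\beta+I(z^\circ)-b\le I(z)-I(v)$, we get $S_3\ge-CA\eta|z-\mu||z-v|$. Minimizing over $|z-v|$ yields

$$S_2+S_3\ge-CA^2\frac{\eta^2}{\theta}|z-\mu|^2.$$

This is at least $-\tau m_z/8$ for small $\eta/\theta$, because $\tau\ge\eta B^{-\ell_{\max}}/2$ and $|z-\mu|\le2$.

*Case 2: $\ell=0$ and $|v-\mu|>\rho$.* By (13), $S_2\ge-C\eta$ and $D(v)\le C\eta$. Since $b\ge\gamma$ and $k'=k+1$, we have $S_3\ge A\eta$. It suffices to take $A\ge C$.

*Case 3: $\ell\ge1$ and $\beta\ge\gamma$.* Here $S_3=0$ and $\xi=2\tau/B\le m_z$. By (13), $S_2\ge-2C\xi m_z\ge-\tau m_z/8$ for large $B$. In a gamble, (13) also gives $D(v)\le\tau\delta/8$.

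This proves (20).

*Step 3: gambles.* Now $\delta>\tau$, so (20) holds for every $z$. The bounds on $D(v)$ in the three cases give

$$\mathcal G\ge\tau\delta/2-D(v)+A\eta k'\varphi(b)\ge\tau^2/4.$$

The point of $\Delta_N$ nearest to $v$ has probability $e^{-N(I'(v)+O(\varepsilon))}$ and lies within $2\tau$ of $\sigma$. When $Z$ equals this point,

$$\Delta H\ge H(\sigma)-H(x)\ge e^{N(f_{k'}(b)-O(\varepsilon))}.$$

The last step uses (17) and Lemma 5(c), with $T$ from Lemma 4 in Case 2 and $T=h(x)$ otherwise. The additive $1$ in Lemma 5(c) is absorbed because $b\ge\tau^2/2$. Together with (19) and (20), this gives

$$\mathbb E[\Delta H]\ge e^{N(\mathcal G-O(\varepsilon))}-e^{N(\mathcal G-\tau^2/8+O(\varepsilon))}\ge1\ge g-r(\bar\pi(x)).$$

*Step 4: cruises.* Put $\Gamma=H(\sigma)-H(x)$. If $|Z-\mu|<\tau$, then $|Z-\sigma|\le2\tau$, so $\Delta H\ge\Gamma$.

For $|z-\mu|\ge\tau$, Cases 1 and 3 give $S_2\ge-\tau|z-\mu|/8$. Also $D(v)=I'(\mu)\ge0$. Hence $I'(z)\ge3\tau^2/8$, and $\mathbb P(|Z-\mu|\ge\tau)\le\theta$.

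We have $\mathcal G\le f_k(\beta)$. By (19), (20) and Lemma 5(c) with $T=h(x)$, the expected loss on the event $|Z-\mu|\ge\tau$ is at most

$$e^{N(f_k(\beta)-\tau^2/8+O(\varepsilon))}\le\theta(1+\Gamma^+).$$

Therefore

$$\mathbb E[\Delta H]\ge\Gamma-2\theta\Gamma^+-\theta\ge\min(\Gamma,2)-5\theta\ge g-r(\bar\pi(x))-8\theta,$$

where the last step uses (18) and Lemma 5(a). ∎

*Proof of Theorem 1.* Lemma 2 gives feasibility, since rounding toward the passive action increases no cost.

Put $\Pi_0=0$ and $\Pi_\ell=e^{3\gamma\ell N}$ for $\ell\ge1$, and let $W(t)=H(\hat X(t))-\Pi_{\ell(t)}$. Each coordinate of $Z$ has mean at least $\omega$. By Hoeffding's inequality and $\gamma\le\omega^2/32$,

$$\mathbb P(\ell(t+1)\ge1)\le de^{-N\omega^2/2}\le e^{-4\gamma N}.$$

So $\mathbb E[\Pi_{\ell(t+1)}]\le e^{-\gamma N}e^{3\gamma\ell N}$. If $\ell=0$, this is at most $\theta$. If $\ell\ge1$, the expected decrease of $\Pi$ is at least $\frac12e^{3\gamma\ell N}\ge e^{2\gamma\ell N}+1$. By Lemma 6 and $|Y(t)-\bar\pi(x)|\le C\theta$, in all cases

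$$r(Y(t))+\mathbb E[W(t+1)-W(t)]\ge g-C\theta.$$

For fixed $N$, the function $W$ is bounded. Taking expectations, summing over $t<T$ and dividing by $T$ proves (11). ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* It suffices to treat large $N$. Put

$$\Phi_N(\lambda)=V_N^*(M_\lambda)-C_0\lambda,\qquad\Phi=\limsup_N\Phi_N,\qquad\theta_N=C_1\sqrt{\log N/N}.$$

Choose $C_1$ so that $N\ge C_0\theta^{-2}\log(1/\theta)$ whenever $\theta_N\le\theta\le\theta_0$. All arguments of $\Phi_N$ and $\Phi$ below lie in $U$. Theorem 1, applied to $M_\lambda$ and an optimal $\bar\pi$, gives

$$\Phi_N(\lambda)\ge\Phi_n(\lambda+\theta)\quad\text{if }\max(\theta_n,\theta_N)\le\theta\le\theta_0\text{ and }n\le N^2.\tag{21}$$

Taking $n=N$ and subdividing, we get $\Phi_N(\lambda)\ge\Phi_N(\lambda')$ whenever $\lambda'-\lambda\ge\theta_N$.

Now let $n\ge N$ and $\lambda'-\lambda\ge3\theta_N$. We claim that

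$$\Phi_n(\lambda)\ge\Phi_N(\lambda')\qquad\text{and}\qquad\Phi_N(\lambda)\ge\Phi_n(\lambda').$$

For the first inequality, use (21) once with the two sizes exchanged and $\theta=\theta_N$. For the second, use (21) along the sizes $N_0=N$ and $N_{i+1}=\min(N_i^2,n)$, stopping at $n$. The total shift is $\sum_i\theta_{N_i}\le2\theta_N$. In both cases the remaining shift is at least $\theta_N$, and the previous paragraph covers it.

Letting $n\to\infty$ shows that $\Phi$ is nonincreasing and that

$$\Phi(\lambda+3\theta_N)\le\Phi_N(\lambda)\le\Phi(\lambda-3\theta_N).\tag{22}$$

A monotone function is continuous off a countable set and differentiable almost everywhere. So (22) proves (a).

By (22), $|\Phi_N(\lambda)-\Phi(\lambda)|\le\Phi(\lambda-3\theta_N)-\Phi(\lambda+3\theta_N)$. The integral of the right side is at most $6\theta_N\operatorname{sp}(\Phi)\le6\theta_N(1+C_0)$. The points within $3\theta_N$ of the ends of $U$ contribute at most $6\theta_N$. This proves (b).

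For (c), let $n=n(\theta)$ be the least integer $n\ge3$ with $\theta_n\le\theta$. For $N\ge n$, Theorem 1 and (22) bound the gap by

$$\Phi_N(\lambda)-\Phi_n(\lambda+\theta)\le\Phi(\lambda-3\theta)-\Phi(\lambda+4\theta)=:e_\theta(\lambda).$$

The two properties of $e_\theta$ follow as in (a) and (b). ∎

*Proof of Corollary 1.* The polynomial arrays with unit row sums form a finite-dimensional affine space $\mathcal P$. The kernels form a convex subset with nonempty interior. A kernel with a zero entry at some $x$ lies on its boundary, which is a null set. It therefore suffices to fix $\omega=1/j$ for an integer $j$ and to work in the open set $\mathcal O$ of pairs with $P>\omega$, $\alpha>0$ and FI.

Let $\mathcal Z\subset\mathcal O$ consist of the instances for which $\lambda\mapsto V_\infty(M_\lambda)$ is not differentiable at $0$. By the preceding proof, both conclusions hold off $\mathcal Z$. The set $\mathcal Z$ is Borel, because $V_\infty$ is Borel and monotonicity of $\Phi$ lets us test differentiability along rational $\lambda$.

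Each curve $\lambda\mapsto M_\lambda$ meets $\mathcal O$ in an open set of parameters, which is covered by countably many admissible intervals. So it meets $\mathcal Z$ in a null set of parameters. By Fubini's theorem, $\{M:M_\lambda\in\mathcal Z\}$ is null for almost every $\lambda$. Since $M\mapsto M_\lambda$ is an affine bijection, $\mathcal Z$ is null.

FI fails exactly when, for some $x\in\Delta$ and some zero-sum unit vector $u$,

$$\big(P_x(s,a,\cdot)-P_x(s,0,\cdot)\big)\cdot u=0\quad\text{for all }s\text{ and all }a\ne0.$$

For fixed $(x,u)$, these are $d(|\mathbb A|-1)$ independent affine equations on $\mathcal P$. The pairs $(x,u)$ form a set of dimension $2d-3$. The kernels violating FI thus lie in a semialgebraic set of codimension at least $d(|\mathbb A|-1)-(2d-3)$. This is positive if $|\mathbb A|\ge3$ or $d=2$. ∎

## Appendix C. Proofs for the examples

### C.1 The example of Section 3.3

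*Mean-field value.* The passive map $x\mapsto0.25+0.6\nu(x)$ is nondecreasing and has a repelling fixed point $x^*\in(0.49,0.51)$. From $x>x^*$, resting leads above $0.51$. Full harvesting then keeps the state at $0.67$ and earns $0.9$. From $x<x^*$, every control leads below $0.49$ for good. Staying at $x^*$ requires $u=0$. So the value is $0.9$ or $0$.

Write $\mathrm{kl}$ for the Bernoulli relative entropy, and let $N$ be large.

*Lower bound.* Activate $\lfloor N/4\rfloor$ arms when $x\ge0.51$, and none otherwise. By Hoeffding's inequality, the system leaves $\{x\ge0.51\}$ with probability at most $e^{-2(0.29)^2N}\le e^{-0.168N}$ per step. It returns with probability at least $e^{-0.156N}$ per step, since $\mathrm{kl}(0.51,0.25)<0.156$. The reward therefore tends to $1/4$.

*Upper bound.* Under any policy, a step from $x\le0.49$ lands above $0.49$ with probability at most $e^{-0.133N}$, since $\mathrm{kl}(0.49,0.25)>0.133$. A step with $u\ge3/4$ lands in $[0,0.49]$ with probability at least $e^{-0.129N}$, since

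$$\tfrac34\,\mathrm{kl}(0.49,0.65)+\tfrac14\,\mathrm{kl}(0.49,0.85)<0.129.$$

Upward and downward crossings of $0.49$ are equally frequent. So steps with $x>0.49$ and $u\ge3/4$ have long-run frequency at most $e^{-0.004N}$. This gives $\limsup V_N^*\le3/4$, and it shows that the mean-field optimal rule earns $o(1)$.

### C.2 Proof of Theorem 3

Let $\mathbb S=\mathbb A=\{0,1\}$, $\kappa(s,a)=a$, $\alpha=1/2$ and $\omega=1/20$. Write $x$ for the fraction of arms in state $1$. Set

$$P_x(s,a,1)=f(x)+a/10,\qquad r=\big(1-20|x-0.2|\big)^+,$$

where $f$ interpolates linearly between the following values.

| $x$ | 0 | 0.15 | 0.2 | 0.25 | 0.35 | 0.6 | 0.65 | 0.7 | 1 |
|---|---|---|---|---|---|---|---|---|---|
| $f(x)$ | 0.3 | 0.3 | 0.2 | 0.3 | 0.3 | 0.55 | 0.8 | 0.2 | 0.2 |

The interval $[-\lambda_0,0]$ is admissible for small $\lambda_0$. In $M_{-\theta}$, activating a fraction $u\in[0,\frac12+40\theta]$ gives the mean $f(x)+0.05+e^\theta(u-\frac12)/10$. The attainable means thus form an interval that contains $[f(x),f(x)+0.05+\theta]$ and is contained in $[f(x)-5\theta,f(x)+0.05+5\theta]$.

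*Step 1: the limit is $1$ for each $\theta>0$.* In the mean-field problem, the following moves are available.

- From $x<0.65$, move to $f(x)+0.05+\theta\ge x+\theta$. If that point lies in $(0.65,0.7)$, move to $0.65$ instead.
- From $0.65$, move to $0.8$. From $[0.7,1]$, move to $0.2$.
- From $(0.65,0.7)$, move to any attainable point outside that interval.

So $0.2$ is reached within $1/\theta+4$ steps from any state, and it is a fixed point with reward $1$. Apply these controls open-loop for a fixed long block, then restart from the current state. Since $f$ is Lipschitz and the noise vanishes as $N\to\infty$, we get $V_N^*(M_{-\theta})\to1$.

*Step 2: the pointwise bound.* The next state is an average of independent Bernoulli variables with parameters in $[0.05,0.95]$. By the Berry–Esseen theorem, it is at distance at least $N^{-1/2}$ from $0.2$ with probability at least $c$. Hence $V_N^*\le1-c/\sqrt N$.

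*Step 3: the integrated bound.* Let $\delta=c_1\sqrt{\log N/N}$ with $c_1$ small, and let $0<\theta\le\delta/20$. Fix any policy and any time at which $x<0.25$. Let $\epsilon_0,\epsilon_1,\dots$ be the deviations of the following states from their conditional means. Consider three events.

1. $\epsilon_0\ge2\delta$. By the Berry–Esseen theorem, this has probability at least $N^{-1/10}$ when $c_1$ is small.
2. $\epsilon_j\ge-1.5^{j-1}\delta/4$ for all $j\ge1$. Given the first event, this has probability $1-O(1/(N\delta^2))=1-o(1)$, by Chebyshev's inequality.
3. $|\epsilon_j|\le N^{-0.4}$ for all $j\le2N^{1/3}$. By Hoeffding's inequality, this fails with superpolynomially small probability.

With probability at least $N^{-1/10}/2$, all three events occur. Assume they do.

While $0.2\le x<0.25$, we have $f(x)-0.2=2(x-0.2)$. By induction, $x-0.2\ge1.5^{j-1}\delta$ after $j\ge1$ steps, until $x$ reaches $0.25$. This happens within $m=O(\log N)$ steps.

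On $[0,0.6]$ we have $f(x)+0.05\le\max(x,0.35)$. So $\max(x,0.35)$ grows by at most $2N^{-0.4}$ per step, and it stays below $0.6$ for $2N^{1/3}$ steps. Since $f\ge0.3$ on $[0.25,0.6]$, the state does not fall back below $0.25$ during this time.

Form blocks of $m$ steps, each starting at the first time after the previous block at which $x<0.25$. All reward is earned inside blocks. With conditional probability at least $N^{-1/10}/2$, a block is followed by at least $N^{1/3}$ steps outside blocks. The expected number of blocks that start before time $T$ is therefore at most $2N^{1/10-1/3}(T+2N^{1/3})$. Hence

$$V_N^*(M_{-\theta})\le2mN^{-7/30}=o(1),$$

uniformly over $0<\theta\le\delta/20$. By Step 1, the integral in Theorem 3 is at least $(1-o(1))\,\delta/20$. ∎
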